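\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\M}{\mathbf M}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{How far from a graph is the convexified mailing problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wolansky convexified the mailing Gilbert problem of exponent $1/p$ by a functional $H_p$ on probability measures in $\R^d$, whose minimizer was expected to be supported in a finite graph. We show that this fails for every $d\ge2$ and $1<p<\infty$: there are finite mailing plans whose minimizers are all absolutely continuous, up to an arbitrarily small mass. We also estimate the worst factor lost by restricting $H_p$ to finite graphs. It is exactly $d$ for $p=2$, and we compute it exactly for $p\le d/(d-1)$. In these two cases we find the factor for $m$-dimensional complexes as well, and show that it is not reduced by admitting all sets of Hausdorff dimension less than $m+1$. For $p>2$ the $p$-th root of the factor for graphs lies between $\sqrt d$ and $1.26\sqrt d$. For $d/(d-1)<p<2$ the factor is at least $d^{p-1}$, but our bounds do not match.
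\end{abstract}

\section{Introduction}
Branched transport rewards particles for travelling together. In Gilbert's model \cite{Gil} an edge $e$ carrying a flux $w$ costs $w^\sigma|e|$, where $0\le\sigma<1$. In the mailing version \cite{BCM} the destinations are prescribed: a mass $\pi_i$ has to go from $x_i$ to $y_i$. Xia \cite{Xia} extended Gilbert's model to general measures, and showed that any two compactly supported probability measures in $\R^d$ can be joined at finite cost if $\sigma>1-1/d$. Since the cost is concave in the flux, it is natural to look for convex substitutes.

One approach labels the particles and replaces $w^\sigma$ by a norm of the vector of labelled fluxes. It is due to Marchese and Massaccesi \cite{MM}, and was applied to the mailing problem in \cite{CMMPT}. The resulting convex problems need not have the value of the original ones; see \cite{BO} and \cite[Example 5.5]{CMMPT}. Lohmann, Schmitzer and Wirth \cite{LSW} identified the mass obtained by relaxation from polyhedral graphs, and proved a Kantorovich--Rubinstein formula for it.

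Another approach was proposed by Wolansky \cite{W}. The unknown is a probability measure $\mu$, which describes how a construction budget is spent, and one minimizes the convex functional
\begin{equation}\label{H}
H_p(\mu)=\sum_i\pi_i\,W_p^p(x_i,y_i\|\mu),\qquad p=1/\sigma ,
\end{equation}
where $W_p(\cdot,\cdot\|\mu)$ is the conditional Wasserstein metric. Among measures on a given tree, the least value of $H_p^{1/p}$ is the Gilbert cost of that tree. Theorem 2 of \cite{W} asserts that the minimizer of $H_p$ is supported in a finite graph. In the revised version \cite[Section 1.4]{Wrev} this is stated as an expectation which remains unproved.

A third line of work concerns optimal conductors, since $W_2^2(x,y\|\mu)$ is the electrical resistance between $x$ and $y$ in a medium of conductivity $\mu$. For a single load, Bouchitt\'e and Buttazzo \cite{BB} showed that the best conductor is a Monge--Kantorovich transport density. For several loads a solid has an advantage over a graph, because the same material conducts in all directions. Under uniform fields, an isotropic network of wires has at most $1/d$ of the conductivity obtained by spreading its material evenly; see \cite{DW}, and \cite{Hu} for related bounds on singular media.

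The loads of a mailing problem, however, are pairs of Dirac masses. If $\sigma\le1-1/d$, a measure of bounded density puts any two distinct points at infinite distance. In the Steiner limit $\sigma\to0$ of a fixed plan, graphs lose nothing at all (Section \ref{steiner}). So it is not clear how much of the advantage of a solid a finite plan can use.

We show that finite plans can use all of it when $p=2$, in every dimension, and when $\sigma\ge1-1/d$. For $p=2$ this means that
\[
\sup_{\text{finite plans}}\ \frac{\inf\{H_2(\mu):\ \mu\text{ is supported in a finite graph}\}}{\min_\mu H_2(\mu)}=d .
\]
For $p>2$ we determine the $p$-th root of the corresponding ratio within a factor $1.26$. For all $d\ge2$ and $1<p<\infty$ we construct plans whose minimizers are almost entirely absolutely continuous. The estimates are collected in Theorem \ref{main}.

The upper bound (Section \ref{dual}) is a duality and averaging argument of a familiar kind. The lower bounds are, to our knowledge, new. The main one (Section \ref{cantor}) adds one dimension at a time, by passing a single long shipment through small copies of the previous plan, placed in the gaps of a Cantor set.

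\section{Formulation of the problem}
Throughout, $1<p<\infty$ and $q=p/(p-1)$. Thus $\sigma\ge1-1/d$ means $q\ge d$. A \emph{plan} is a finite nonempty family $(x_i,y_i,\pi_i)_{i\in I}$ with $x_i\ne y_i$ in $\R^d$ and $\pi_i>0$. The points $x_i,y_i$ are its \emph{terminals}. We do not normalize $\sum\pi_i$, since this does not affect the ratios below. Repeated pairs are allowed, since they can be merged.

Let $\cP$ be the set of Borel probability measures on $\R^d$. For $\mu\in\cP$ we take the dual formula of \cite{W},
\[
W_p(x,y\|\mu)=\sup\Big\{\phi(y)-\phi(x):\ \phi\in C^1(\R^d),\ \int|\nabla\phi|^q\,d\mu\le1\Big\},
\]
as the definition of the conditional Wasserstein metric, and define $H_p$ by (\ref{H}). Linear test functions give $W_p(x,y\|\mu)\ge|x-y|$, so $\inf H_p>0$.

For an integer $1\le m<d$ we consider two classes $\cG_m\subset\cP_m\subset\cP$:
\begin{itemize}
\item $\mu\in\cG_m$ if $\mu$ is supported in a finite union of $m$-dimensional simplices;
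\item $\mu\in\cP_m$ if $\mu(\Sigma)=1$ for some Borel set $\Sigma$ with $\cH^{m+1}(\Sigma)=0$.
\end{itemize}
So $\cG_1$ consists of the measures on finite graphs with straight edges. The class $\cP_1$ allows curved and countable graphs, and all sets of Hausdorff dimension less than $2$. The class $\cP_{d-1}$ consists of all singular measures.

\begin{problem}
Find
\[
\Lambda_m(d,p)=\sup_{\rm plans}\frac{\inf_{\cG_m}H_p}{\inf_{\cP}H_p},
\qquad
\Lambda'_m(d,p)=\sup_{\rm plans}\frac{\inf_{\cP_m}H_p}{\inf_{\cP}H_p}.
\]
\end{problem}
Clearly $1\le\Lambda'_m\le\Lambda_m$. If minimizers were always supported in finite graphs, then $\Lambda'_1$ would be $1$.

Let $P_T$ be the orthogonal projection on a subspace $T$ of dimension $m$, and $d\xi$ the uniform probability on the unit sphere. Set
\begin{equation}\label{kappa}
c=\int_{S^{d-1}}|P_T\xi|^q\,d\xi=\frac{\Gamma(\frac d2)\,\Gamma(\frac{m+q}2)}{\Gamma(\frac m2)\,\Gamma(\frac{d+q}2)},
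\qquad \kappa_m(d,p)=c^{1-p}.
\end{equation}
In particular $\kappa_m(d,2)=d/m$. The number $\kappa_1^{1/p}$ is the $q$-summing constant of Euclidean space \cite{Gor}.

\section{Flows and potentials}\label{dual}
We describe a plan by its \emph{strengths} $a_i=\pi_i^{1/p}$. For a finite $\R^d$-valued measure $F$ write $\partial F=-\nabla\cdot F$. An oriented segment from $x$ to $y$ defines such a measure, with boundary $\delta_y-\delta_x$ and total variation $|x-y|$. By superposing segments we can move a mass $a$ through distances at most $r$, using total variation at most $ar$.

For a family $F=(F_i)_{i\in I}$ write $F_i=f_i\nu$ with a common positive measure $\nu$, and put
\[
\|F\|=\Big(\sum_i|f_i|^p\Big)^{1/p}\nu,\qquad \M(F)=\|F\|(\R^d).
\]
These do not depend on $\nu$. The \emph{mass} $\M$ is a norm, and $\M(F)\le\sum_i|F_i|(\R^d)$. We call $F$ a \emph{flow} of the plan if $\partial F_i=a_i(\delta_{y_i}-\delta_{x_i})$ for all $i$. In that case
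\begin{equation}\label{parts}
\int\nabla\phi\cdot dF_i=a_i\big(\phi(y_i)-\phi(x_i)\big)
\end{equation}
for every $\phi\in C^1$ with $\nabla\phi\in L^1(|F_i|)$. For bounded $\phi$ this follows by multiplying by slowly varying cutoffs, and for general $\phi$ by smooth truncation.

\begin{lemma}\label{flows}
\begin{enumerate}
\item[(i)] If $F$ is a flow and $\mu=\|F\|/\M(F)$, then $H_p(\mu)\le\M(F)^p$.
\item[(ii)] If $H_p(\mu)<\infty$, there is a flow $F_i=v_i\mu$ with $\sum_i\int|v_i|^pd\mu=H_p(\mu)$.
\item[(iii)] $\min_{\cP}H_p=\min_{\rm flows}\M^p$, and both minima are attained.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $F_i=v_i\mu$ with $\sum_i|v_i|^p=\M(F)^p$. By (\ref{parts}) and H\"older's inequality, $a_iW_p(x_i,y_i\|\mu)\le\|v_i\|_{L^p(\mu)}$.

(ii) The functional $\nabla\phi\mapsto a_i(\phi(y_i)-\phi(x_i))$ has norm $a_iW_p(x_i,y_i\|\mu)$ on the gradients in $L^q(\mu;\R^d)$. By the Hahn--Banach theorem it is represented by some $v_i\in L^p(\mu;\R^d)$ of the same norm.

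(iii) The flow in (ii) has $\M(F)^p\le H_p(\mu)$ by Jensen's inequality. The mass attains its minimum on flows by weak-$*$ compactness and lower semicontinuity. Now apply (i).
\end{proof}

A \emph{potential} is a Lipschitz map $\phi=(\phi_i):\R^d\to\R^I$. For $1\le m\le d$ let
\[
V(\phi)=\sum_ia_i\big(\phi_i(y_i)-\phi_i(x_i)\big),\qquad
D_m(\phi)=\operatorname*{ess\,sup}_{z\in\R^d}\ \max_{\dim T=m}\ \sum_i|P_T\nabla\phi_i(z)|^q ,
\]
where the essential supremum refers to Lebesgue measure.

A measure feels only the tangential part of a gradient, as in \cite{BBS}. To bound the number of tangential directions we use the following result of Arroyo-Rabasa, De Philippis, Hirsch and Rindler. It is \cite[Theorem 1.3]{ADHR} for the divergence operator, and extends \cite{DR}.
\begin{quote}
\emph{Let $F$ be a matrix-valued Radon measure on an open set $\Omega\subset\R^d$, whose rows are divergence free. If $\Sigma\subset\Omega$ is Borel and $\cH^{m+1}(\Sigma)=0$, then $dF/d|F|$ has rank at most $m$ at $|F|$-almost every point of $\Sigma$.}
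\end{quote}
Indeed, the cone $\Lambda^{m+1}_{\rm div}$ of that theorem consists of the matrices whose kernel meets every $(m+1)$-plane nontrivially.

\begin{lemma}\label{lower}
Let $H_p(\mu)<\infty$ and $1\le m<d$. Let $\Sigma$ be a Borel set with $\cH^{m+1}(\Sigma)=0$, and $s=\mu(\Sigma)$. Then every potential satisfies
\[
V(\phi)\le H_p(\mu)^{1/p}\big(sD_m(\phi)+(1-s)D_d(\phi)\big)^{1/q}.
\]
\end{lemma}
\begin{proof}
Mollification does not increase $D_m$ or $D_d$, and $V$ is continuous under uniform convergence. So we may assume that $\phi$ is smooth, and then the bounds $D_m,D_d$ hold at every point.

Take $v_i$ from Lemma \ref{flows}(ii) and let $T(z)$ be the span of the vectors $v_i(z)$. Away from the terminals the measures $v_i\mu$ are divergence free. Hence $\dim T(z)\le m$ for $\mu$-almost every $z\in\Sigma$ which is not a terminal. If a terminal $z$ is an atom of $\mu$, then $T(z)=\{0\}$: use $r\psi((\cdot-z)/r)$ in (\ref{parts}), with $\psi\in C_c^\infty$ arbitrary, and let $r\to0$. Finally
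\[
V(\phi)=\int\sum_i v_i(z)\cdot P_{T(z)}\nabla\phi_i(z)\,d\mu(z),
\]
and H\"older's inequality gives the result.
\end{proof}

We can now bound the loss from above. For $m=1$ the potential in the next proof is a vector Kantorovich potential, as in \cite[Theorem 1.6]{LSW}.

\begin{theorem}\label{upper}
For all $1\le m<d$ and $1<p<\infty$ we have $\Lambda_m(d,p)\le\kappa_m(d,p)$.
\end{theorem}
\begin{proof}
Fix a plan. Consider the vector space of $\R^I$-valued measures $g$ of the form $\partial F$, where $F$ is supported in a finite union of $m$-simplices. Let $[g]$ be the infimum of $\M(F)$ over such representations. This is a seminorm. The space contains all finitely supported measures of total mass zero, and in particular $g_\pi=(a_i(\delta_{y_i}-\delta_{x_i}))_i$. By Lemma \ref{flows}(i), $\inf_{\cG_m}H_p\le[g_\pi]^p$.

Choose a linear functional $\ell$ with $|\ell(g)|\le[g]$ and $\ell(g_\pi)=[g_\pi]$. Define $\phi$ by
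\[
\xi\cdot\phi(z)=\ell\big(\xi(\delta_z-\delta_0)\big),\qquad \xi\in\R^I .
\]
Segments show that $\phi$ is Lipschitz, and $\ell(g)=\int\phi\cdot dg$ for finitely supported $g$. The same formula holds if $g$ is supported in one $m$-simplex. Indeed, by moving its mass along short segments inside that simplex, we approximate $g$ by finitely supported measures, both weakly and in the seminorm.

Let $f_i$ be smooth, compactly supported tangent fields on an affine $m$-plane $z+T$. Applying the formula to $g=\partial(f\cH^m)$, we get
\[
\int_{z+T}\sum_i f_i\cdot\nabla_T\phi_i\,d\cH^m\le\int_{z+T}\Big(\sum_i|f_i|^p\Big)^{1/p}d\cH^m ,
\]
where $\nabla_T$ is the gradient along the plane. Therefore $\sum_i|\nabla_T\phi_i|^q\le1$ almost everywhere on each such plane. Fubini's theorem, applied to a countable dense set of subspaces $T$, gives $D_m(\phi)\le1$. Averaging over $T$ and using (\ref{kappa}), we obtain $D_d(\phi)\le1/c$. By Lemma \ref{lower} with $\Sigma=\emptyset$,
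\[
[g_\pi]^p=V(\phi)^p\le c^{1-p}\min_{\cP}H_p .\qedhere
\]
\end{proof}

\section{Uniform plans at and above Xia's threshold}\label{uniform}
In this section $q\ge d\ge2$. We shall scatter many pairs of unit length evenly in position and direction. We begin with one pair, with slightly spread endpoints.

Fix a unit vector $e$ and let $\zeta_h=h^{-d}{\bf 1}_{[-h/2,h/2]^d}$. Let $r_h$ be the infimum of $\|f\|_{L^p}$ over compactly supported fields $f\in L^p(\R^d;\R^d)$ with
\begin{equation}\label{dipole}
\partial f=\zeta_h(\cdot-e)-\zeta_h .
\end{equation}
The convolution of a segment with $\zeta_h$ is such a field, so $r_h<\infty$.

\begin{lemma}\label{onepair}
We have $h^{1-d/q}/r_h\to0$ as $h\to0$. For each small $h$ there are a Lipschitz function $u$ and a field $U$ with $\|U\|_{L^q}=1$, such that $u(e)-u(0)=r_h$ and
\begin{equation}\label{sample}
\sum_{x\in h\Z^d}|A\nabla u(z-x)|^q\le h^{-d}\int|AU|^q
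\end{equation}
for every $z$ and every $d\times d$ matrix $A$.
\end{lemma}
\begin{proof}
If $\psi\in C_c^\infty$ equals $1$ near $e$ and $0$ near $0$, then $r_h\ge1/\|\nabla\psi\|_{L^q}$ for small $h$. This proves the first claim for $q>d$. For $q=d$, a logarithmic cutoff around $e$ makes $\|\nabla\psi\|_{L^d}$ arbitrarily small, so $r_h\to\infty$.

The number $r_h$ is the $L^p$ distance from any admissible $f$ to the subspace of compactly supported divergence free fields. So there is $U\in L^q$ of norm one which annihilates this subspace and satisfies $\int U\cdot f=r_h$. It is curl free, hence $U=\nabla u_0$ with $u_0\in W^{1,q}_{\rm loc}$. Put $u=u_0*\zeta_h$. Then $u(e)-u(0)=r_h$ by (\ref{dipole}), and $\nabla u=U*\zeta_h$ is bounded and continuous. Jensen's inequality gives $|A\nabla u|^q\le|AU|^q*\zeta_h$. Since the translates of $\zeta_h$ by $h\Z^d$ add up to $h^{-d}$ almost everywhere, (\ref{sample}) follows.
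\end{proof}

\begin{theorem}\label{above}
If $1\le m<d$ and $1<p\le d/(d-1)$, then $\Lambda'_m(d,p)\ge\kappa_m(d,p)$.
\end{theorem}
\begin{proof}
Fix $\eps>0$. Approximating Haar measure by empirical measures, choose orthogonal matrices $O_1,\dots,O_b$ such that
\begin{equation}\label{rot}
\frac1b\sum_{l=1}^b|P_TO_l\xi|^q\le(1+\eps)\,c\,|\xi|^q
\end{equation}
for all $\xi$ and all $m$-planes $T$. The approximation is uniform because the unit sphere and the set of $m$-planes are compact.

For each $l$ and each $x\in h\Z^d$ in the ball $B_\rho$, take the pair $(O_lx,\,O_l(x+e))$ with strength $1$. Put $\omega=bh^{-d}$. The number of pairs is $N=(1+o(1))\,\omega|B_\rho|$ as $\rho\to\infty$.

The potential $\phi_{l,x}(z)=u(O_l^{-1}z-x)$ has $V(\phi)=Nr_h$. By (\ref{sample}) and (\ref{rot}), $D_m(\phi)\le(1+\eps)c\,\omega$. So Lemma \ref{lower} gives
\begin{equation}\label{u1}
\inf_{\cP_m}H_p^{1/p}\ge Nr_h\,\omega^{-1/q}\big((1+\eps)c\big)^{-1/q}.
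\end{equation}

Next choose $f$ satisfying (\ref{dipole}), with $\|f\|_{L^p}\le(1+\eps)r_h$ and support in a ball $B_{\rho_0}$. Assign to each pair the field $O_lf(O_l^{-1}z-x)$. By H\"older's inequality this family has mass at most $|B_{\rho+\rho_0}|^{1/q}N^{1/p}\|f\|_{L^p}$. To make it a flow, move the mass of each small cube to its centre. This costs at most $\sqrt d\,h$ per pair. Hence
\begin{equation}\label{u2}
\min_{\cP}H_p^{1/p}\le Nr_h\,\omega^{-1/q}\Big(1+\eps+o(1)+\sqrt d\,b^{1/q}\,\frac{h^{1-d/q}}{r_h}\Big).
\end{equation}
Divide (\ref{u1}) by (\ref{u2}). Let $\rho\to\infty$, then $h\to0$, and finally $\eps\to0$. The limit is $c^{-1/q}=\kappa_m^{1/p}$.
\end{proof}

\begin{remark}
For $q<d$ the last term in (\ref{u2}) does not tend to zero: the cost of reaching the terminals is comparable to the cost of the whole trip. This includes the case $p=2$, $d\ge3$.
\end{remark}

\section{Cantor plans for every exponent}\label{cantor}
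Imagine $d$ unit fluxes crossing a unit cube, each spread evenly between a pair of opposite faces. Together they have mass $d^{1/p}$, while the $d$ coordinate functions form a potential of value $d$. We shall reproduce these numbers with finite plans.

Let $0\le\eps\le1$. An \emph{$\eps$-frame} in $\R^d$ consists of a plan, a partition $I=I_1\cup\dots\cup I_d$, a flow $F$ and a potential $\phi$, with the following properties. We write $\phi^j=(\phi_i)_{i\in I_j}$, and $\|\cdot\|_q$ for the $\ell^q$ norm of a vector.
\begin{enumerate}
\item[(F0)] $a_i\le1$, $\|\phi\|_q\le2$ everywhere, and $F$ and the terminals lie in $[-1,1]^d$.
\item[(F1)] $\M(F)\le d^{1/p}+\eps$.
\item[(F2)] $V(\phi)\ge d-\eps$.
\item[(F3)] $\|\partial_l\phi^j\|_q\le\delta_{jl}+\eps$ almost everywhere, for $1\le j,l\le d$.
\end{enumerate}
By continuity, (F3) is equivalent to the corresponding Lipschitz bound on every line parallel to the $l$-th axis. In dimension one the pair $(0,1)$ of strength $1$, with the unit segment and $\phi(t)=\min(1,t_+)$, is a $0$-frame.

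To add a dimension we thicken a frame to a thin horizontal plate, and send a new vertical shipment through it, using the same material. The plate occupies a fraction $1/n$ of the vertical trip, and its potential can be turned off with a vertical slope of order $1/n$. We then repeat this on a smaller scale in the remaining part of the trip. After $O(n)$ generations almost the whole trip runs through plates. The fractions add, but the unwanted slopes combine in $\ell^q$, so their total is only $O(n^{1/q-1})$. The horizontal slopes will not accumulate at all, since each potential will be horizontally constant where later ones are supported. Exhausting a set by small copies of one gadget is a familiar device, for instance in convex integration.

\begin{lemma}\label{step}
Let $0<\tau\le1/2$ and $\eps+7d\tau\le1$. If there is an $\eps$-frame in $\R^d$ with $N$ pairs, then there is an $(\eps+7d\tau)$-frame in $\R^{d+1}$. It has at most $\exp\big((dN/\tau)^{C_p}\big)$ pairs, where $C_p$ depends only on $p$.
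\end{lemma}
\begin{proof}
Write points of $\R^{d+1}$ as $(u,t)$, with $u\in\R^d$ horizontal. Set
\[
L=N/\tau,\qquad R=4L/\tau,\qquad \gamma=\tau^2/4 .
\]
Let $n$ be the least odd integer with $n\ge(R/\gamma)^p$, and let $K=\lceil n/\tau\rceil$ and $h_k=n^{-k}$. Since $K\le2n/\tau$,
\begin{equation}\label{param}
\frac Rn\le\gamma,\qquad \frac{2RK^{1/q}}n\le\frac{4R}{\tau n^{1/p}}\le\tau,\qquad
\Big(1-\frac1n\Big)^K\le e^{-1/\tau}\le\tau .
\end{equation}

\emph{Step 1: preparing the old frame.}
Dilate the frame by $L$. That is, multiply the terminals by $L$, divide the strengths by $L$, replace each $F_i$ by its image measure, and replace $\phi$ by $L\phi(\cdot/L)$. This gives a flow of the new plan and preserves (F1)--(F3). We keep the same notation. Now $F$ and the terminals lie in $[-L,L]^d$, and
\[
\sum_ia_i\le\tau,\qquad \|\phi\|_q\le2L .
\]
Put $M=\M(F)$ and $\eta=\|F\|/M$, so that $F_i=v_i\eta$ with $\sum_i|v_i|^p=M^p$. Let $u\mapsto\bar u$ be rounding to a nearest point of $\tau\Z^d$. Let $\bar\eta$ be the image of $\eta$ under this map, and $X$ its finite support.

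Choose $0\le\chi\le1$, equal to $1$ on $[-L,L]^d$ and to $0$ where $\|u\|_\infty\ge L+2L/\tau$, with all partial derivatives bounded by $\tau/(2L)$. Then $\|\partial_l(\chi\phi^j)\|_q\le\delta_{jl}+\eps+\tau\le3$.

Let $g:\R\to\R$ be the continuous function which equals $x$ on $[x-\gamma,x+\gamma]$ for each $x\in\tau\Z$, and is affine between these intervals. It is $(1+\tau)$-Lipschitz and moves points by at most $\gamma$. Define
\[
\psi(u)=(\chi\phi)\big(g(u_1),\dots,g(u_d)\big).
\]
Then $\psi$ vanishes outside $[-R,R]^d$, and $\|\psi\|_q\le R$. It is constant on each cube $x+[-\gamma,\gamma]^d$, $x\in X$. These cubes are disjoint and lie in $[-R,R]^d$. At a terminal, $\psi_i$ differs from $\phi_i$ by at most $3d\gamma$. Hence
\begin{equation}\label{psi}
\|\partial_l\psi^j\|_q\le\delta_{jl}+\eps+4\tau,\qquad
V(\psi)\ge V(\phi)-6d\gamma\sum_ia_i\ge d-\eps-d\tau .
\end{equation}

\emph{Step 2: the new plan.}
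Let $\cJ_1=\{[0,1]\}$. Divide each $J\in\cJ_k$ into $n$ equal intervals. Call the middle one the \emph{gap} $J^*$, and put the other $n-1$ into $\cJ_{k+1}$. Thus $|J|=h_{k-1}$ and $|J^*|=h_k$. Denote their common centre by $t_J$. The gaps of generations $1,\dots,K$ do not overlap, and by (\ref{param}) their total length $\lambda$ satisfies
\[
1-\tau\le\lambda=1-(1-1/n)^K\le1 .
\]

For a word $w=(w_1,\dots,w_{k-1})\in X^{k-1}$, which is empty if $k=1$, put
\[
S_w(u)=\sum_{r<k}h_rw_r+h_ku,\qquad Q_w=S_w([-R,R]^d),\qquad \bar\eta(w)=\prod_{r<k}\bar\eta(\{w_r\}).
\]
The numbers $\bar\eta(w)$, $w\in X^{k-1}$, add up to $1$. If $x\in X$ is appended to $w$, then $Q_{wx}\subset S_w(x+[-\gamma,\gamma]^d)$ by (\ref{param}). Consequently
\begin{equation}\label{nest}
\text{the cubes $Q_{wx}$, $x\in X$, are disjoint, lie in $Q_w$, and $\psi\circ S_w^{-1}$ is constant on each.}
\end{equation}

A \emph{cell} of generation $k\le K$ is a pair $\alpha=(w,J)\in X^{k-1}\times\cJ_k$. For each cell $\alpha$ and each $i\in I$, the new plan contains the pair
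\[
(S_wx_i,t_J)\longrightarrow(S_wy_i,t_J)\qquad\text{of strength }\bar\eta(w)a_i .
\]
We index it by $(\alpha,i)$ and put it in the same class as $i$. The class $d+1$ consists of a single pair $(0,0)\to(0,1)$ of strength $1$, with index $0$.

\emph{Step 3: the flow.}
To a cell $\alpha=(w,J)$ of generation $k$ we attach the plate
\[
\mu_\alpha=\bar\eta(w)\,(S_w)_\#\eta\otimes{\bf 1}_{J^*}dt .
\]
Its mass is $\bar\eta(w)h_k$, so all the plates together have mass $\lambda$. The horizontal field $(v_i\circ S_w^{-1})\mu_\alpha$ has boundary
\[
\bar\eta(w)a_i\,(\delta_{S_wy_i}-\delta_{S_wx_i})\otimes h_k^{-1}{\bf 1}_{J^*}dt .
\]
We move both ends vertically to the height $t_J$, at a cost of at most $\bar\eta(w)a_ih_k$. This defines $F'_{\alpha,i}$. The corrections for all $\alpha$ and $i$ cost at most $\lambda\sum_ia_i\le\tau$.

For the pair $0$ we average a random polygonal path. Let $U_1,\dots,U_K$ be independent with law $\eta$, and put
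\[
Y=\sum_{r\le K}h_r\bar U_r,\qquad Y_k=\sum_{r<k}h_r\bar U_r+h_kU_k .
\]
The path goes horizontally from $(0,0)$ to $(Y,0)$, rises to $(Y,1)$, and goes horizontally to $(0,1)$, with the following detours. At the bottom of each gap of generation $k$ it moves horizontally from $Y$ to $Y_k$, then crosses the gap vertically, and returns to $Y$ at the top. Let $F'_0$ be the expectation of the vector measure of this path. Then $\partial F_0'=\delta_{(0,1)}-\delta_{(0,0)}$.

For $k\ge0$, (\ref{param}) gives $\sum_{r>k}h_r|\bar U_r|\le2\sqrt d\,Rh_{k+1}\le\sqrt d\,\tau h_k$. Therefore
\[
|Y|\le\sqrt d\,\tau,\qquad |Y-Y_k|\le2\sqrt d\,\tau h_k .
\]
Since the gaps have total length at most $1$, the horizontal part of the path has length at most $6\sqrt d\,\tau$. Its vertical part outside the gaps has length $1-\lambda$.

Given $(\bar U_1,\dots,\bar U_{k-1})=w$, the point $Y_k$ has law $(S_w)_\#\eta$. So the vertical part of $F'_0$ inside the gaps is exactly $\sum_\alpha e_{d+1}\mu_\alpha$. For each cell, group the piece $e_{d+1}\mu_\alpha$ with the fields $(v_i\circ S_w^{-1})\mu_\alpha$, $i\in I$. This group has mass $(1+M^p)^{1/p}\mu_\alpha(\R^{d+1})$. By the triangle inequality for $\M$ and Minkowski's inequality,
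\[
\M(F')\le\lambda(1+M^p)^{1/p}+(1-\lambda)+\tau+6\sqrt d\,\tau\le(d+1)^{1/p}+\eps+7d\tau .
\]
This is (F1).

\emph{Step 4: the potential.}
Let $\theta_J(t)=(1-2|t-t_J|/|J|)_+$. Define $\phi'_0(u,t)=\min(1,t_+)$ and, for a cell of generation $k$,
\[
\phi'_{\alpha,i}(u,t)=h_k\,\theta_J(t)\,\psi_i(S_w^{-1}u).
\]
By (\ref{psi}),
\[
V(\phi')=1+\sum_\alpha\bar\eta(w)h_kV(\psi)=1+\lambda V(\psi)\ge d+1-\eps-2d\tau ,
\]
which is (F2).

The functions of the cell $(w,J)$ are supported in $Q_w\times J$. By (\ref{nest}), almost every point belongs to at most one such box in each generation, and the corresponding cubes $Q_w$ are nested. Again by (\ref{nest}), at almost every point the horizontal derivatives vanish for all these cells except the one of latest generation. So (\ref{psi}) gives
\[
\|\partial_l(\phi')^j\|_q\le\delta_{jl}+\eps+4\tau\qquad(j,l\le d).
\]
In the vertical direction at most $K$ cells contribute. Each contributes a vector of $\ell^q$ norm at most $2Rh_k/h_{k-1}=2R/n$, and different cells use different coordinates. By (\ref{param}),
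\[
\|\partial_t(\phi')^j\|_q\le 2RK^{1/q}/n\le\tau\qquad(j\le d).
\]
The bounds for $\phi'_0$ are immediate, so (F3) holds.

\emph{Step 5: normalization and size.}
All the new strengths are at most $1$. The flow and the terminals lie in $Q_\emptyset\times[0,1]\subset[-1,1]^{d+1}$, and $\|\phi'\|_q\le1+R\sum_{k\ge1}h_k\le2$. This is (F0). The number of pairs is at most $1+N(n|X|)^K$. Since $|X|\le(3R/\tau)^d$, and $R,n,K$ are bounded by powers of $N/\tau$ depending only on $p$, the stated bound follows.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{all}
Let $d\ge2$, $1<p<\infty$ and $\delta>0$. There is a finite plan in $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] For every $1\le m<d$ and every $\mu\in\cP_m$,
\[
H_p(\mu)\ge(1-\delta)\,(d/m)^{\min(p/2,\;p-1)}\,\min_{\cP}H_p .
\]
\item[(b)] The singular part of every minimizer of $H_p$, with respect to Lebesgue measure, has mass at most $\delta$.
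\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
Let $0<\eps\le1$. Start from the $0$-frame on the line and apply Lemma \ref{step} $d-1$ times, with $\tau=\eps/(7d^2)$. We obtain an $\eps$-frame in $\R^d$. By (F1), $\min H_p\le(d^{1/p}+\eps)^p$.

Let $T$ be a subspace of dimension $m\le d$. By (F3) and Minkowski's inequality,
\[
\Big(\sum_{i\in I_j}|P_T\nabla\phi_i|^q\Big)^{1/q}\le\sum_l\|\partial_l\phi^j\|_q\,|P_Te_l|\le|P_Te_j|+d\eps .
\]
Put $\beta=\min(1,q/2)$. We have $\sum_j|P_Te_j|^2=m$, and hence $\sum_j|P_Te_j|^q\le d(m/d)^\beta$. This follows from $|P_Te_j|\le1$ if $q\ge2$, and from Jensen's inequality if $q\le2$. Thus
\begin{equation}\label{Dm}
D_m(\phi)\le d\big((m/d)^{\beta/q}+d\eps\big)^q,\qquad1\le m\le d .
\end{equation}
Now let $m<d$, $\cH^{m+1}(\Sigma)=0$ and $s=\mu(\Sigma)$. Lemma \ref{lower}, (F2) and (\ref{Dm}) give
\[
\frac{H_p(\mu)}{\min H_p}\ge(1-o(1))\,\Big(1-s+s\,(m/d)^\beta\Big)^{1-p}
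\]
as $\eps\to0$, uniformly in $\mu$ and $\Sigma$. Taking $s=1$ proves (a), because $\beta(p-1)=\min(p-1,p/2)$.

For (b), let $\mu$ be a minimizer, $m=d-1$, and $\Sigma$ a Lebesgue null set carrying the singular part of $\mu$. The left side is $1$, which forces $s=o(1)$.
\end{proof}

Combining the bounds, we obtain:

\begin{tcolorbox}
\begin{theorem}\label{main}
Let $1\le m<d$ and $1<p<\infty$. Then
\[
(d/m)^{\min(p/2,\;p-1)}\le\Lambda'_m(d,p)\le\Lambda_m(d,p)\le\kappa_m(d,p).
\]
Moreover:
\begin{enumerate}
\item[(i)] if $p=2$, then $\Lambda'_m=\Lambda_m=d/m$;
\item[(ii)] if $p\le d/(d-1)$, then $\Lambda'_m=\Lambda_m=\kappa_m(d,p)$;
\item[(iii)] if $p>2$, then $\sqrt{d/m}\le(\Lambda'_m)^{1/p}\le\Lambda_m^{1/p}\le1.26\sqrt{d/m}$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}
\begin{proof}
Everything except the last inequality follows from Theorems \ref{upper}, \ref{above} and \ref{all}. Let $Z_k$ be a standard Gaussian vector in $\R^k$. Then
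\[
\kappa_m^{-1/p}=c^{1/q}\ge\int_{S^{d-1}}|P_T\xi|\,d\xi=\frac{\mathbb E|Z_m|}{\mathbb E|Z_d|}\ge\sqrt{\frac md}\;\mathbb E|Z_1| ,
\]
because $|Z_m|\ge\|Z_m\|_1/\sqrt m$ and $\mathbb E|Z_d|\le\sqrt d$. Finally $1/\mathbb E|Z_1|<1.26$.
\end{proof}

\begin{remark}
At Xia's threshold $q=d$, the duplication formula for the Gamma function gives $c=2^{1-d}$ when $m=1$. So $\Lambda_1(d,\frac d{d-1})=2$ in every dimension $d\ge2$.
\end{remark}

\begin{remark}
With $\eps=d^{-2}$, the estimate (\ref{Dm}) already gives a loss of at least $8^{-p}d^{\min(p/2,\,p-1)}$ for graphs. By Lemma \ref{step}, the number of pairs is then at most a tower of exponentials of height $O_p(d)$. In particular, for $p=2$ and unrestricted dimension, the worst loss for plans with at most $N$ pairs is at least a constant times the iterated logarithm $\log^*N$. We do not know if this rate is sharp. Nor do we determine the exact value of $\Lambda_m$ for $p>2$, or its order of growth in $d$ for fixed $p<2$.
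\end{remark}

\section{The Steiner limit}\label{steiner}
The lower bound $\Lambda_1^{1/p}\ge\sqrt d$ holds however large $p$ is, but our plans depend on $p$ through (\ref{param}). This dependence cannot be avoided. The reason is the classical packing of moats (cf.\ \cite{JP}), which we adapt to the present setting.

\begin{proposition}
For a fixed plan, $\min_{\cP}H_p^{1/p}$ and $\inf_{\cG_1}H_p^{1/p}$ have the same limit as $p\to\infty$.
\end{proposition}
\begin{proof}
Let $S$ be the set of terminals. Call $A\subset S$ \emph{separating} if, for some $i$, it contains exactly one of $x_i,y_i$. Let $\ell$ be the minimum of $\sum_e|e|s(e)$ over capacities $s\ge0$ on the complete graph on $S$, such that the cut of every separating set has capacity at least $1$. By the max-flow min-cut theorem each pair has a unit flow bounded by $s$. Lemma \ref{flows}(i) then gives $\inf_{\cG_1}H_p^{1/p}\le(\sum_i\pi_i)^{1/p}\ell$.

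By linear programming duality there are weights $b_A\ge0$ on the separating sets, with sum $\ell$, such that the cuts containing any edge $e$ have total weight at most $|e|$. The non-separating sets form an algebra. So if $A,B$ are separating, then so are both $A\cap B$ and $A\cup B$, or both $A\setminus B$ and $B\setminus A$. Moving equal weight from $A,B$ to that pair preserves the constraints. If $A$ and $B$ cross, that is, cut $S$ into four nonempty parts, it also decreases $\sum_Ab_A|A||S\setminus A|$. We may therefore assume that no two sets of positive weight cross.

These cuts are then represented by the edges of a finite metric tree, with lengths given by the weights, and the natural map from $S$ to the tree is $1$-Lipschitz. Finite metric trees are injective metric spaces, so this map has a $1$-Lipschitz extension $\Phi$ to $\R^d$. Assign each edge of the tree to one pair which it separates. Let $f_i$ have slope $1$ on the edges assigned to $i$, increasing towards $\Phi(y_i)$, and slope $0$ on the other edges. Put $\phi_i=f_i\circ\Phi$.

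On the preimage of an open edge at most one $\nabla\phi_i$ is nonzero. On the preimage of a vertex all of them vanish almost everywhere. Thus $D_d(\phi)\le1$, and Lemma \ref{lower} gives
\[
\min_{\cP}H_p^{1/p}\ge V(\phi)\ge(\min_i\pi_i)^{1/p}\,\ell .
\]
Both bounds tend to $\ell$.
\end{proof}

\end{document}
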